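# Is Local Training Necessary for Communication Acceleration? When the Data Change, Yes!

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 5GCS method of Grudzień, Malinovsky and Richtárik (2023) combines local training (LT) with client sampling (CS). With $M$ clients, cohorts of size $C$ and condition number $\kappa$, it needs $\tilde O(M/C+\sqrt{M\kappa/C})$ communication rounds. If the clients' losses never change, momentum does at least as well without any LT. We show that LT becomes indispensable when the losses change between rounds, even if the solution stays fixed. Suppose a participating client receives $B$ batches and can take $K$ gradient steps on each. Whenever $\kappa$ exceeds $M/C$ by a polylogarithmic factor, we prove that the minimax number of rounds for arbitrarily heterogeneous clients is
$$\Theta\left(\left(\sqrt{\frac{M\kappa}{C}}+\frac{\kappa}{BK^2}\right)\log\frac1\varepsilon\right).$$
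No method without LT is accelerated, and no amount of LT improves on the rate of 5GCS. The same quantity determines the optimal error in tracking a moving solution.

## 1 Introduction

Federated learning is usually modeled by the problem
$$\min_{x\in\mathbb R^d}\ \frac1M\sum_{m=1}^M f_m(x),\tag{1}$$
where $f_m$ is the loss of client $m$. We consider $L$-smooth and $\mu$-strongly convex losses, write $\kappa=L/\mu$, and assume no similarity between clients.

### 1.1 Local training and client sampling

FedAvg (McMahan et al., 2017) samples clients, samples data, and takes several local steps between communications. The benefit of the last ingredient has been the hardest to explain. Scaffold (Karimireddy et al., 2020) matched the $\tilde O(\kappa)$ rounds of gradient descent. ProxSkip (Mishchenko et al., 2022) reached $\tilde O(\sqrt\kappa)$ rounds, starting what Malinovsky et al. (2022) call the 5th generation of LT methods. Sadiev et al. (2022) reduced the number of local steps per round to $\tilde O(\kappa^{1/4})$.

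Grudzień et al. (2023) added CS. Their method 5GCS uses $\tilde O(M/C+\sqrt{M\kappa/C})$ rounds with $\tilde O(\sqrt{C\kappa/M})$ local gradient steps per round. With fewer local steps, their bound on the rounds grows in inverse proportion. TAMUNA (Condat et al., 2023) has the same dependence on $C$.

### 1.2 Frozen data: momentum suffices

These results improve on gradient descent, but not on the best methods without LT. Minibatch Katyusha (Allen-Zhu, 2018) solves (1) in
$$\tilde O\left(\frac MC+\sqrt\kappa+\frac{\sqrt{M\kappa}}C\right)\tag{2}$$
rounds, using only gradients at points chosen by the server. The lower bounds of Woodworth and Srebro (2016) and Arjevani and Shamir (2015) show that even exact local proximal steps cannot improve (2) by more than logarithms. See Wang (2026) for recent bounds with capped cohorts under Hessian similarity.

For fixed losses, LT therefore brings no polynomial worst-case gain in rounds. Moreover, the optimality of 5GCS stated by its authors holds at the ends of the range of $C$ only. For large $\kappa$ and $C=\sqrt M$, (2) is smaller by a factor of about $M^{1/4}$.

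### 1.3 Changing data

The analysis of momentum compares values of one function across many rounds. On real devices, data arrive and are deleted, so a client may hold a different loss each time it participates.

Such problems are studied in time-varying optimization. Ling and Ribeiro (2014) bound the tracking error of decentralized ADMM through the drift of the minimizer and of the local gradients at it. Madden et al. (2021) obtain accelerated tracking on one machine by continuing to query an old loss. Guille-Escuret et al. (2022) show that gradient descent is optimal on a class defined only by inequalities relative to the minimizer. Lower bounds under interpolation, where all losses share a minimizer, are studied by Woodworth and Srebro (2021) and Novoselov et al. (2026). We know of no matching bounds that account for heterogeneity, cohort size and local work together.

## 2 Contributions

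### 2.1 The open problem

> *Is there a setting with arbitrarily heterogeneous, smooth, strongly convex losses in which LT achieves an acceleration that no method without LT can match? Are the cohort dependence and the local step counts of 5th generation methods then the best possible?*

We answer both questions affirmatively for changing data.

**Table 1.** Minimax number of rounds per factor $\log(1/\varepsilon)$. The last column assumes condition (5) below.

| Local work per round | Frozen data (known) | Changing data (this work) |
|---|---|---|
| no LT | (2) | $\Theta(\kappa)$ |
| $K$ steps on each of $B$ batches | (2) | $\Theta\big(\sqrt{M\kappa/C}+\kappa/(BK^2)\big)$ |
| arbitrarily many steps | (2) | $\Theta\big(\sqrt{M\kappa/C}\big)$ |

### 2.2 Summary of contributions

◇ **The rate of 5GCS is a lower bound** (Theorem 3.3). We show that $\Omega(\sqrt{M\kappa/C}\,\log\frac1\varepsilon)$ rounds are needed, however much the clients compute. By (2), no construction with fixed losses can give this bound. This is our main technical result.

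◇ **LT is necessary** (Theorem 3.2). Methods without LT need $\Omega(\kappa\log\frac1\varepsilon)$ rounds, even with full participation. A separation persists when all clients draw independent samples from a fixed distribution.

◇ **A matching method** (Theorem 3.1). The proof of 5GCS treats one round at a time. For $B=1$ and an accelerated local solver, it already yields our rate up to logarithms. Our method removes the logarithms, allows the loss to change at every local step, and tolerates noise and drift.

◇ **Optimal trade-off and tracking error** (Corollaries 3.4 and 3.5). Both are determined up to absolute constants.

## 3 Main Results

### 3.1 Streams, convexity and smoothness

Let $M\ge2$ and $p=C/M$. In round $t=0,1,\dots$, a cohort $S^t$ of $C$ clients is drawn uniformly at random, independently of the past. In this round client $m$ holds $B$ losses $f_m^{t,1},\dots,f_m^{t,B}$. We call the collection of all losses a *stream*.

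**Assumption 1.** Every $f_m^{t,b}$ is $L$-smooth and $\mu$-strongly convex.

For $w=(x,u_1,\dots,u_M)$, put
$$\|w\|_\circ^2=\|x\|^2+\frac1{\mu LM}\sum_{m=1}^M\|u_m\|^2 .$$

**Assumption 2.** There are points $w_\star^t=(x_\star^t,u_{\star,1}^t,\dots,u_{\star,M}^t)$ with $\sum_m u_{\star,m}^t=0$ such that, for all $t,m,b$,
$$\|\nabla f_m^{t,b}(x_\star^t)-u_{\star,m}^t\|\le\sigma,\qquad \|w_\star^{t+1}-w_\star^t\|_\circ\le\Delta .$$

Two cases are worth keeping in mind.

- If $B=1$, we can take $\sigma=0$ and let $x_\star^t$ minimize the current average loss. Then $\Delta$ measures drift.
- If the losses are minibatches for a fixed problem (1), then $\Delta=0$, and $\sigma$ bounds the gradient noise at the solution.

Neither parameter limits the heterogeneity $\|u_{\star,m}^t\|$.

A stream is *stationary* if $\sigma=\Delta=0$, and then we drop the index $t$ from $w_\star^t$. It is *oblivious* if it is fixed in advance. It is *predictable* if the losses of round $t$ and $w_\star^t$ are functions of $S^0,\dots,S^{t-1}$. In neither case does it react to the iterates.

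### 3.2 Methods

In round $t$, each client in $S^t$ receives a message from the server. It then makes $K$ adaptive queries to each of its $B$ losses, in order, and replies. A query returns a value and a gradient. Earlier losses cannot be queried again. Messages, memory, computation and randomization are unrestricted. After $T$ rounds the server outputs $x^T$.

A method is *LT-free* if all query points of a round are chosen before any answer of that round is seen. Minibatch methods with momentum and variance reduction are LT-free.

### 3.3 The StreamLT algorithm

Define
$$T^\star=\frac MC+\sqrt{\frac{M\kappa}C}+\frac\kappa{BK^2},\qquad 
\rho=\min\left\{\frac p2,\ \sqrt{\frac p{32\kappa}},\ \frac{BK^2}{6400\,\kappa}\right\},\tag{3}$$
so that $1/\rho=\Theta(T^\star)$. Set $\lambda=\mu/(16\rho)$ and $\eta=1/(4\lambda B)$.

**Algorithm 1 (StreamLT).** Start from $x^0=0$ and $u_m^0=0$. In round $t$:

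1. The server sends $x^t$ and $\bar u^t=\frac1M\sum_m u_m^t$ to the cohort.
2. Each $m\in S^t$ sets $h_m^t=u_m^t-\bar u^t$ and $z_0=x^t$. For $b=1,\dots,B$, it forms
$$\psi_b(y)=f_m^{t,b}(y)-\langle h_m^t,y\rangle+\tfrac\lambda2\|y-x^t\|^2,$$
obtains $y_b$ from the LT subroutine, and sets $z_b=z_{b-1}-\eta\nabla\psi_b(y_b)$.
3. The client sends
$$v_m=\frac1B\sum_b\nabla f_m^{t,b}(y_b)-h_m^t,\qquad s_m=\frac1B\sum_b y_b-x^t,$$
and sets $u_m^{t+1}=u_m^t+\frac\rho p\left(\frac12v_m-Ls_m\right)$. The other clients keep their $u_m$.
4. The server updates $\bar u$ and sets $x^{t+1}=x^t-\frac\rho C\sum_{m\in S^t}\left(\frac1\mu v_m-\frac12s_m\right)$.

**LT subroutine.** If $K<15$, take $y_b=z_{b-1}$, which gives a plain gradient step. Otherwise, apply the method of Appendix A.3 to $\psi_b+\frac1{2\eta}\|\cdot-z_{b-1}\|^2$, starting at $z_{b-1}$.

The updates follow the ideas of projective splitting (Eckstein and Svaiter, 2009) and of the hybrid proximal extragradient method (Solodov and Svaiter, 1999). Kovalev et al. (2022) and Jiang et al. (2024) use similar local accuracy criteria to avoid logarithms.

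**Theorem 3.1.** On every predictable stream satisfying Assumptions 1 and 2, StreamLT satisfies
$$\mathbb E\|x^T-x_\star^T\|^2\le\Big(1-\frac\rho4\Big)^T\|w_\star^0\|_\circ^2+\frac{16\sigma^2}{\mu^2}+\frac{20\Delta^2}{\rho^2}.$$

### 3.4 Lower bound: the number of local steps

**Theorem 3.2.** Let $\kappa>1$, fix $T$, and let $d$ be large enough. For every method there are a unit vector $x_\star$ and a distribution $\mathcal D$ over quadratic losses, each satisfying Assumption 1 and minimized at $x_\star$, with the following property. If each batch is drawn independently from $\mathcal D$ and shared by all clients, then
$$\mathbb E\|x^T-x_\star\|^2\ge\frac12\exp\left(-\frac{4BK^2T}{\kappa-1}\right).\tag{4}$$
For batches that are also independent across clients, the same statement holds with $CT$ in place of $T$ in the exponent. Both statements remain true if each query is replaced by any fixed number of simultaneous queries.

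The last sentence covers LT-free methods. Making the $B$ batches of a round identical and applying (4) with $B=K=1$ shows that they need $\Omega(\kappa\log\frac1\varepsilon)$ rounds.

Independent batches give the usual stochastic version of (1). With one fresh sample per participation, LT-free methods need $\Omega(\frac\kappa C\log\frac1\varepsilon)$ rounds. For large $K$, StreamLT needs $O((\frac MC+\sqrt{M\kappa/C})\log\frac1\varepsilon)$ rounds on all stationary streams. This is smaller once $\kappa\gg MC$.

Grudzień et al. (2023) observe that some clients may compensate for the inaccuracy of others. On streams this has a limit. If a fraction $\theta$ of the clients has budget $(B,K)$, then (4) holds with $\theta(\kappa-1)$ in place of $\kappa-1$, however much the others compute (Appendix C.3).

### 3.5 Lower bound: the cohort size

Put $\ell=\lceil\log_2(M\kappa)\rceil$ and assume
$$\kappa\ge1500\,\ell^3\,\frac MC .\tag{5}$$
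If (5) fails, then $\sqrt{M\kappa/C}$ is at most a polylogarithmic factor above $M/C$, the time needed just to meet every client.

**Theorem 3.3.** Assume (5). Fix any $B,K,T$ and any radius $R<\infty$, and let $d$ be large enough. For every method whose queries have norm at most $R$, there is a stationary predictable stream with $\|w_\star\|_\circ=1$ on which
$$\mathbb E\|x^T-x_\star\|^2\ge\frac1{14}\,8^{-\lceil T/N\rceil},\qquad\text{where }N\ge\frac1{1400}\sqrt{\frac{M\kappa}C}.$$
The same holds for an oblivious stream with $N\ge\frac1{1400}\sqrt{M\kappa/(C\ell)}$.

In the construction, a participating client discovers one new direction that mixes a piece of $x_\star$ with a piece of its own vector $u_{\star,m}$. Smoothness allows these pieces to be fractions $1/N$ and $1/n$ of the two squared norms, provided that $nN\lesssim\kappa$. All members of a cohort are shown the same piece of $x_\star$. Convergence is therefore slow until
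$$(\text{rounds})\times(\text{participations per client})\gtrsim\kappa .$$
Under uniform sampling $n\approx NC/M$, which gives $N\approx\sqrt{M\kappa/C}$.

### 3.6 Relation between the number of rounds and the number of local steps

In both corollaries, methods must work in every dimension, with queries bounded independently of the dimension over any finite horizon. StreamLT is such a method.

**Corollary 3.4.** Assume (5) and $\varepsilon\le10^{-5}$. Consider the least number of rounds in which a method can guarantee $\mathbb E\|x^T-x_\star\|^2\le\varepsilon$ on all stationary predictable streams with $\|w_\star\|_\circ\le1$. This number is
$$\Theta\left(\left(\sqrt{\frac{M\kappa}C}+\frac\kappa{BK^2}\right)\log\frac1\varepsilon\right).$$
For oblivious streams, the lower bound holds with the first term divided by $\sqrt\ell$.

Local work thus pays off until $BK^2\approx\sqrt{C\kappa/M}$, and no further. This explains two step counts in the literature.

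- With a new batch at every step ($K=1$), the number of rounds is inversely proportional to the number of local steps, up to $\sqrt{C\kappa/M}$ steps. This is the trade-off curve of 5GCS, without its logarithm.
- With one batch per round and full participation, the threshold is $K\approx\kappa^{1/4}$. This is the step count of Sadiev et al. (2022).

**Corollary 3.5.** Assume (5), and consider predictable streams with $\sigma=0$, drift $\Delta$ and $w_\star^0=0$. The minimax value of $\sup_T(\mathbb E\|x^T-x_\star^T\|^2)^{1/2}$ is $\Theta(T^\star\Delta)$.

### 3.7 Limitations

The lower bounds need high dimension, and they need old losses to be inaccessible. Theorem 3.3 concerns uniform cohorts, not cohorts chosen by the server. For oblivious streams, a gap of $\sqrt\ell$ remains in one term. For samples that are independent across clients, we prove a separation but do not determine the optimal dependence on $C$.

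# Appendix

## A Basic Inequalities

### A.1 Convexity and smoothness

Let $f$ satisfy Assumption 1, and put $g=\nabla f(y)$ and $g_\star=\nabla f(x_\star)$. Averaging the strong monotonicity and cocoercivity inequalities gives
$$\langle g-g_\star,y-x_\star\rangle\ge\tfrac\mu2\|y-x_\star\|^2+\tfrac1{2L}\|g-g_\star\|^2.$$
Suppose $\|g_\star-u_\star\|\le\sigma$. Young's inequality and $\|a+b\|^2\ge\frac12\|a\|^2-\|b\|^2$ then yield
$$\langle g-u_\star,y-x_\star\rangle\ge\frac\mu4\|y-x_\star\|^2+\frac1{4L}\|g-u_\star\|^2-\frac{3\sigma^2}{2\mu}.\tag{6}$$

### A.2 Client sampling

A set of clients is *hit* in round $t$ if it meets $S^t$. For a set of at most three clients and an integer $k\ge1$,
$$\Pr\big[\text{more than $k$ hits in }\lceil k/(18p)\rceil\text{ rounds}\big]\le2^{-k}.\tag{7}$$
Indeed, this event requires at least $k$ hits before the last round. That count is binomial with mean at most $k/6$, so the probability is at most $(e/6)^k$.

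### A.3 Making the gradient small

Let $\phi$ be convex and $L_\phi$-smooth, with minimizer $y^\star$. We use two published guarantees for $n$ steps from a starting point $z$.

- The fast gradient method (Nesterov, 1983) gives $\phi(y)-\phi(y^\star)\le2L_\phi\|z-y^\star\|^2/n^2$.
- OGM-G (Kim and Fessler, 2021) gives $\|\nabla\phi(y)\|^2\le4L_\phi(\phi(z)-\phi(y^\star))/n^2$.

For $K\ge15$, run one after the other with $n=\lfloor(K-1)/2\rfloor\ge K/3$. This uses at most $K$ gradients, including the one at the output $y$, and gives
$$\|\nabla\phi(y)\|\le26L_\phi\|z-y^\star\|/K^2.\tag{8}$$

## B Analysis of StreamLT

### B.1 Local training

Fix a round and a client, and drop their indices. The local quantities are defined whether or not the client is sampled, and they are determined by the past. A bar denotes the average over $b$. Put
$$g_b=\nabla f^b(y_b),\qquad Y=\overline{\|y_b-x\|^2}\ge\|s\|^2,\qquad V=\overline{\|g_b-h\|^2}\ge\|v\|^2 .$$

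**Lemma B.1.** We have
$$-\overline{\langle g_b-h,\,y_b-x\rangle}\ge\frac\lambda2Y+\frac{\|v\|^2}{16\lambda}-\frac V{8L}.$$

*Proof.* Let $G_b=\nabla\psi_b(y_b)=g_b-h+\lambda(y_b-x)$. Since $\eta G_b=z_{b-1}-z_b$,
$$\langle G_b,y_b-x\rangle=\frac{\|z_{b-1}-x\|^2-\|z_b-x\|^2}{2\eta}+\mathcal E_b,\qquad 
\mathcal E_b=\frac{\|y_b-z_b\|^2-\|y_b-z_{b-1}\|^2}{2\eta}.\tag{9}$$
The parameters satisfy $\eta\lambda\le\frac14$ and $\eta L=4\rho\kappa/B\le K^2/1600$. We claim that
$$\mathcal E_b\le\tfrac1{8L}\|g_b-h\|^2+\tfrac\lambda4\|y_b-x\|^2.\tag{10}$$

If $K<15$, then $\mathcal E_b=\frac\eta2\|G_b\|^2$ and $\eta L\le\frac18$, which gives (10).

If $K\ge15$, let $\phi=\psi_b+\frac1{2\eta}\|\cdot-z_{b-1}\|^2$. This function is $\frac1\eta$-strongly convex and $(L+\frac2\eta)$-smooth. Let $r$ be the distance from $z_{b-1}$ to its minimizer $y^\star$. By (8),
$$\|y_b-z_b\|=\eta\|\nabla\phi(y_b)\|\le\frac{26(\eta L+2)}{K^2}\,r\le\frac r2 .$$
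Strong convexity gives $\|y_b-y^\star\|\le r/2$, so $\|y_b-z_{b-1}\|\ge r/2$. Hence $\mathcal E_b\le0$, and (10) holds again.

Now average (9) over $b$. Since $z_0=x$ and $z_B-x=-\eta B(v+\lambda s)$,
$$\overline{\langle g_b-h,y_b-x\rangle}+\lambda Y\le-\frac{\|v+\lambda s\|^2}{8\lambda}+\frac V{8L}+\frac\lambda4Y .$$
The lemma follows from $\|v+\lambda s\|^2\ge\frac12\|v\|^2-\lambda^2Y$. ∎

### B.2 Proof of Theorem 3.1

Write $\tilde x=x^t-x_\star^t$ and $\tilde h_m=h_m^t-u_{\star,m}^t$. Then $\sum_m\tilde h_m=0$. Let
$$\Psi^t=\|(\tilde x,\tilde h_1,\dots,\tilde h_M)\|_\circ^2,\qquad a_m=v_m-\tfrac\mu2s_m,\qquad c_m=s_m-\tfrac1{2L}v_m .$$

Apply (6) at each $y_b$. Substitute $y_b-x_\star^t=(y_b-x^t)+\tilde x$ and $g_b-u_{\star,m}^t=(g_b-h_m^t)+\tilde h_m$, expand, and average over $b$. With Lemma B.1, this gives
$$\langle a_m,\tilde x\rangle+\langle c_m,\tilde h_m\rangle+\langle\tilde h_m,\tilde x\rangle\ge\frac\mu4\|\tilde x\|^2+\frac{\|\tilde h_m\|^2}{4L}+Q_m-\frac{3\sigma^2}{2\mu},\tag{11}$$
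where
$$Q_m=\Big(\frac\mu4+\frac\lambda2\Big)\|s_m\|^2+\Big(\frac1{8L}+\frac1{16\lambda}\Big)\|v_m\|^2 .$$

Let $\Psi^+$ be the squared $\circ$-distance from $(x^{t+1},h^{t+1})$ to $w_\star^t$. The tuple $h^{t+1}$ arises from $h^t$ by subtracting $\frac{\rho L}pc_m$ for $m\in S^t$ and then projecting orthogonally onto the tuples with zero sum. This projection does not increase the distance to $u_\star^t$. Using Jensen's inequality for the update of $x$, we get
$$\mathbb E_t\Psi^+\le\Psi^t-\frac{2\rho}{\mu M}\sum_m\left[\langle a_m,\tilde x\rangle+\langle c_m,\tilde h_m\rangle-\frac\rho{2\mu}\|a_m\|^2-\frac{\rho L}{2p}\|c_m\|^2\right].$$

By (3), we have $\frac\rho\mu=\frac1{16\lambda}$, $\frac{\rho L}p\le\frac\lambda2$ and $\rho\le\frac p2$. Therefore
$$\frac\rho{2\mu}\|a_m\|^2+\frac{\rho L}{2p}\|c_m\|^2\le\Big(\frac{\rho\mu}4+\frac{\rho L}p\Big)\|s_m\|^2+\Big(\frac\rho{4Lp}+\frac\rho\mu\Big)\|v_m\|^2\le Q_m .$$
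Sum (11) over $m$. The terms $\langle\tilde h_m,\tilde x\rangle$ cancel, and we obtain
$$\mathbb E_t\Psi^+\le\Big(1-\frac\rho2\Big)\Psi^t+\frac{3\rho\sigma^2}{\mu^2}.$$

Young's inequality gives $\Psi^{t+1}\le(1+\frac\rho4)\Psi^++(1+\frac4\rho)\Delta^2$. Hence
$$\mathbb E\Psi^{t+1}\le\Big(1-\frac\rho4\Big)\mathbb E\Psi^t+\frac{4\rho\sigma^2}{\mu^2}+\frac{5\Delta^2}\rho .$$
Unrolling this recursion proves the theorem. ∎

## C Proof of Theorem 3.2

### C.1 The distribution

Let $\theta_0,\dots,\theta_K$ be the extremal points of the Chebyshev polynomial of degree $K$ on $[\mu,L]$. Let $l_0,\dots,l_K$ be the corresponding Lagrange polynomials. The signs of $l_j(0)$ alternate, so interpolating the Chebyshev polynomial gives
$$Z:=\sum_j|l_j(0)|=\cosh(Ka),\qquad\text{where }\cosh a=\frac{\kappa+1}{\kappa-1}.$$
Here $a^2\le4/(\kappa-1)$. Put $\nu_j=|l_j(0)|/Z>0$.

If $\deg P\le K$ and $P(0)=1$, then $1\le Z\sum_j\nu_j|P(\theta_j)|$. By Jensen's inequality and $\cosh^2 s\le e^{s^2}$,
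$$\sum_j\nu_jP(\theta_j)^2\ge Z^{-2}\ge\exp\left(-\frac{4K^2}{\kappa-1}\right)=:\vartheta.\tag{12}$$

Draw $x_\star$ uniformly from the unit sphere. A sample from $\mathcal D$ is the loss
$$\tfrac12(x-x_\star)^\top H(x-x_\star),\qquad H=\sum_j\theta_j\Pi_j,$$
where the $\Pi_j$ project onto a uniformly random orthogonal decomposition of $\mathbb R^d$ with dimensions $\nu_jd+O(1)$.

We let all parties share their information immediately, which can only help the method. It then processes $n$ independent samples in turn, where $n=BT$ for shared batches and $n=BCT$ for independent ones. On each sample it makes $K$ steps, each consisting of a bounded number of simultaneous queries. It suffices to prove
$$\mathbb E\|x^T-x_\star\|^2\ge\vartheta^n-o(1)\quad\text{as }d\to\infty,$$
uniformly over methods. Averaging then yields a fixed $x_\star$.

### C.2 Progress on one sample

We first use a symmetry reduction of the kind developed by Chewi et al. (2023). Condition on the cohorts and on the method's coins. Let $E$ be the span of all queries and gradients so far.

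Given the transcript, the law of the instance is invariant under orthogonal maps that fix $E$ pointwise. This holds initially. At each step, the queries are determined by the transcript, and the answers are equivariant under the maps that also fix these queries. Conditioning on the answers therefore leaves invariance under their stabilizer.

Before each step, and before the output, we may thus rotate the method's coordinate frame by a uniformly random map fixing $E$. This preserves both the transcript and the law of the error. After the rotation, the components of the new queries orthogonal to $E$ span a uniformly random subspace of $E^\perp$. We may therefore assume that all queries, and the output, lie in the span of $E$ and a bounded number of fresh Gaussian vectors.

Consider one sample $H$. Let $F$ be spanned by the current $E$ and all Gaussian vectors to be used on this sample. Let $\tilde x$ be the component of $x_\star$ orthogonal to $F$. The Gaussian vectors are independent of the past and of $x_\star$, so in probability
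$$\|\tilde x\|=(1-o(1))\operatorname{dist}(x_\star,E).$$

The space $\mathcal K=\bigoplus_j\Pi_jF$ contains $F$ and is $H$-invariant. By induction on the step, all queries and answers on this sample lie in
$$\mathcal K+\operatorname{span}(H\tilde x,\dots,H^K\tilde x).$$
The squared distance from $x_\star$ to this space is
$$\min_{\deg P\le K,\ P(0)=1}\ \sum_jP(\theta_j)^2\operatorname{dist}^2(\Pi_j\tilde x,\Pi_jF).$$

The matrix $H$ is independent of $(F,\tilde x)$, and $\dim F$ is bounded. The compression of $\Pi_j$ to $F\oplus\operatorname{span}(\tilde x)$ therefore tends to $\nu_jI$ in probability. Thus
$$\operatorname{dist}^2(\Pi_j\tilde x,\Pi_jF)=(\nu_j+o(1))\|\tilde x\|^2.$$
By (12), each sample multiplies $\operatorname{dist}^2(x_\star,E)$ by at least $\vartheta-o(1)$. The error terms depend only on $d$ and on the number of queries. Applying this to the $n$ samples completes the proof. ∎

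### C.3 Unequal budgets

Let $\mu'=\mu(1-\theta)/\theta$. Give each unrestricted client the loss $\frac\mu2\|x\|^2$. Give the restricted clients the shared losses
$$\tfrac12(x-x_\star)^\top H(x-x_\star)-\tfrac{\mu'}2\|x\|^2,$$
with $H$ constructed on the interval $[\mu+\mu',L+\mu']$.

Assumption 1 holds. The gradients at $x_\star$ are $\mu x_\star$ and $-\mu'x_\star$, and they sum to zero over the clients. The unrestricted clients learn nothing from their losses. The interval has condition number $1+\theta(\kappa-1)$, so the preceding proof gives the claim. ∎

## D Proof of Theorem 3.3

By scaling, assume $\mu=1$. We normalize $w_\star$ at the end. The construction uses positive integers $N,n,\Lambda$ with
$$\Lambda\le n,\qquad1500\,nN\Lambda\le\kappa.\tag{13}$$
They are chosen in Appendix D.4. The $B$ losses of a client in one round will be identical.

### D.1 The solution

Partition the clients into pairs, with one triple if $M$ is odd. Assign coefficients $\epsilon_m$ equal to $(1,-1)$ on each pair and $(1,1,-2)$ on the triple.

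Divide time into epochs $0,\dots,J$ of $N$ rounds each, where $J=\lceil T/N\rceil$. The method stops before epoch $J$ begins. Take a space $\mathbb R^{d_0}$ whose orthonormal basis consists of

- *public* vectors $e_{t,1},\dots,e_{t,\Lambda}$ for every round $t$ of these epochs;
- $n$ ordered *private* vectors for every group and every epoch.

Set
$$\alpha=(N\Lambda)^{-1/2},\qquad\alpha_i=\alpha\,(2-i/\Lambda),\qquad\beta=16/\alpha .$$
For a round $t$ in epoch $k$, let $x_\star$ have coordinate $2^{-k}\alpha_i$ on $e_{t,i}$. For each group $G$, let $\omega_G$ have coordinate $2^{-k}\beta$ on each private vector of $G$ in epoch $k$. All other coordinates are zero.

Put $u_{\star,m}=\epsilon_m\omega_G$ for $m\in G$. These vectors sum to zero. Epoch $k$ contributes between $4^{-k}$ and $4\cdot4^{-k}$ to $\|x_\star\|^2$. Since $\beta^2=256N\Lambda$, (13) gives
$$\|w_\star\|_\circ^2\le\frac{16}3+\frac{16}3\cdot\frac{n\beta^2}\kappa\le7.\tag{14}$$

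### D.2 The losses

In round $t$, every group has a *pointer* $\pi_G^t\in\{0,\dots,n-\Lambda\}$. It is determined by the earlier cohorts and equals $0$ at the start of each epoch.

Fix $m\in G$. Let $\nu_1,\dots,\nu_\Lambda$ be the private vectors of $G$ in the current epoch with indices $\pi_G^t+1,\dots,\pi_G^t+\Lambda$, each multiplied by the sign of $\epsilon_m$. Define
$$p_i=\frac{e_{t,i}-\nu_i}{\sqrt2},\qquad q_i=\frac{e_{t,i}+\nu_i}{\sqrt2}.$$
Decompose the span of the public vectors and the private vectors of $G$ into orthogonal blocks:

- $V_0$ is spanned by $p_1$, the public vectors of earlier rounds, and the private vectors of $G$ that precede $\nu_1$.
- $V_i=\operatorname{span}(q_i,p_{i+1})$ for $1\le i<\Lambda$.
- $V_\Lambda$ is spanned by $q_\Lambda$, the public vectors of later rounds, and the private vectors of $G$ that follow $\nu_\Lambda$.

Here private vectors are ordered by epoch and then by index. Let $a_i$ be the projection of $u_{\star,m}-x_\star$ onto $V_i$, and let $\gamma_i=\langle a_i,x_\star\rangle$.

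**Lemma D.1.** For $1\le i\le\Lambda$, we have $\gamma_i>0$ and $\|a_i\|^2\le700\,nN\Lambda\,\gamma_i$.

*Proof.* In epoch $k$, both $\gamma_i$ and $\|a_i\|^2$ carry a factor $4^{-k}$, which we divide out. Put $\beta'=|\epsilon_m|\beta\in[\beta,2\beta]$, and note that $\beta/\alpha=16N\Lambda$.

The coordinates of $x_\star$ on $p_i$ and $q_i$ are both $\alpha_i/\sqrt2$. Those of $u_{\star,m}-x_\star$ are $-(\beta'+\alpha_i)/\sqrt2$ and $(\beta'-\alpha_i)/\sqrt2$, respectively. For $i<\Lambda$, this gives
$$\gamma_i=\frac{\beta'(\alpha_i-\alpha_{i+1})-\alpha_i^2-\alpha_{i+1}^2}2\ge\frac12\Big(\frac{\alpha\beta}\Lambda-8\alpha^2\Big)\ge\frac{\alpha\beta}{4\Lambda}.$$
Also $\|a_i\|^2\le(2\beta+2\alpha)^2\le5\beta^2$. The ratio $\|a_i\|^2/\gamma_i$ is thus at most $320N\Lambda^2\le320\,nN\Lambda$.

For $i=\Lambda$, the current and later epochs contribute at most $16/3$ to $\|x_\star\|^2$. Therefore
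$$\gamma_\Lambda\ge\frac{\alpha\beta}2-\frac{16}3\ge2,\qquad\|a_\Lambda\|^2\le\frac{16}3(n\beta^2+1)\le1400\,nN\Lambda .\qquad∎$$

To handle arbitrary randomized methods, we use a flat region and a random embedding, as in Woodworth and Srebro (2016). Only finitely many values $\gamma_i$ can occur. Let $2\delta$ be the smallest of them. Let $\chi$ be the even function with $\chi(0)=0$ and
$$\chi'(s)=\min\{2(s-\delta)_+,\,s\}\qquad(s\ge0).$$
It is convex and $2$-smooth, it vanishes on $[-\delta,\delta]$, and $\chi'(\gamma_i)=\gamma_i$.

For a linear isometry $U:\mathbb R^{d_0}\to\mathbb R^d$, define
$$f_m^t(x)=\frac12\|x\|^2+\langle Ua_0,x\rangle+\sum_{i=1}^\Lambda\frac{\chi(\langle Ua_i,x\rangle)}{\gamma_i}.\tag{15}$$
This loss is $1$-strongly convex. The $a_i$ are orthogonal, so by Lemma D.1 its smoothness constant is at most $1+1400\,nN\Lambda\le\kappa$. Moreover,
$$\nabla f_m^t(Ux_\star)=U\Big(x_\star+\sum_{i=0}^\Lambda a_i\Big)=Uu_{\star,m}.$$
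The stream is therefore stationary, with solution $Ux_\star$.

### D.3 What a method can learn

Give each group a *frontier* $\varphi_G^t$. It is $0$ at the start of an epoch. Within the epoch,
$$\varphi_G^{t+1}=\max\big\{\pi_G^{t+1},\ \varphi_G^t+\mathbf 1[G\text{ is hit in round }t]\big\}.$$
Call round $t$ *safe* if every group that is hit satisfies $\varphi_G^t<\pi_G^t+\Lambda$. Safety depends on the cohorts only.

Let $E^t$ be spanned by the public vectors of rounds before $t$, all private vectors of earlier epochs, and the first $\varphi_G^t$ private vectors of each group in the current epoch.

**Lemma D.2.** Fix cohorts for which all $T$ rounds are safe, and draw $U$ uniformly at random. Then $\mathbb E\|x^T-Ux_\star\|^2\ge(1-o(1))\,4^{-J}$ as $d\to\infty$, uniformly over methods with query radius $R$.

*Proof.* For $m\in G\cap S^t$, put $j=\varphi_G^t-\pi_G^t$, so that $0\le j<\Lambda$. Define
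$$E_m^t=E^t+\operatorname{span}(e_{t,1},\dots,e_{t,j},\,p_{j+1}).$$
The space $E^t$ contains $\nu_1,\dots,\nu_j$ and is orthogonal to all later private vectors of $G$. Hence
$$a_0,\dots,a_j\in E_m^t,\qquad a_{j+1},\dots,a_\Lambda\perp E_m^t,\qquad E_m^t\subseteq E^{t+1}.\tag{16}$$

Consider an *ideal run*, in which the terms with $i>j$ are deleted from each loss (15). Condition on the method's coins. By (16) and induction, everything known at the start of round $t$ is determined by the restriction of $U$ to $E^t$. Clients do not communicate within a round. The queries of client $m$ are therefore determined by the restriction of $U$ to $E_m^t$.

Given that restriction, $Ua_i$ for $i>j$ is uniform on a sphere in a subspace of dimension at least $d-d_0$. Every ideal query $y$ of client $m$ thus satisfies
$$\mathbb E\langle Ua_i,y\rangle^2\le\frac{\|a_i\|^2R^2}{d-d_0}.$$
By a union bound, with probability $1-o(1)$ all these inner products lie in $[-\delta,\delta]$. On this event the deleted terms have zero value and zero gradient at every query. The real run then coincides with the ideal run.

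Let $\tilde x$ be the component of $x_\star$ orthogonal to $E^T$. It includes all public coordinates of epoch $J$, so $\|\tilde x\|^2\ge4^{-J}$. In the ideal run, $x^T-U(x_\star-\tilde x)$ is determined by the restriction of $U$ to $E^T$. Either this vector is zero, or the cosine of its angle with $U\tilde x$ tends to $0$ in probability. Its squared distance from $U\tilde x$ is therefore at least $(1-o(1))\|\tilde x\|^2$. ∎

### D.4 Choice of the parameters

We choose the parameters and pointers so that each epoch is entirely safe with probability at least $1/2$.

**Predictable stream.** Take
$$\Lambda=1,\qquad n=\Big\lfloor\sqrt{p\kappa/1500}\Big\rfloor,\qquad N=\lceil n/(18p)\rceil.$$
By (5), $n\ge\ell\ge2$. Hence $N\le n/p$, which gives (13). Also $N\ge\frac1{1400}\sqrt{\kappa/p}$.

Let $\pi_G^t$ be the number of earlier hits of $G$ in the epoch, capped at $n-1$. The epoch is safe if no group is hit more than $n$ times. By (7), this fails with probability at most $\frac M2\,2^{-n}\le\frac12$.

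**Oblivious stream.** Take
$$\Lambda=\ell,\qquad W=\lceil\ell/(18p)\rceil,\qquad Q=\Big\lfloor\sqrt{p\kappa/(1500\,\ell^3)}\Big\rfloor,\qquad N=QW,\qquad n=Q\ell.$$
By (5), $Q\ge1$. Since $W\le\ell/p$, condition (13) holds. Also $N\ge\frac1{1400}\sqrt{\kappa/(p\ell)}$.

Split each epoch into windows $0,\dots,Q-1$ of $W$ rounds. In window $r$, set $\pi_G^t=r\ell$. These pointers do not depend on the cohorts.

Suppose no group is hit more than $\ell$ times in any window. By induction, each frontier equals its pointer at the start of every window, and all rounds are safe. By (7), this supposition fails with probability at most $\frac M2\,Q\,2^{-\ell}\le\frac12$.

**Conclusion.** Different epochs use independent cohorts. All $T$ rounds are therefore safe with probability at least $2^{-J}$. By Lemma D.2, for large $d$,
$$\mathbb E\|x^T-Ux_\star\|^2\ge\tfrac12\,8^{-J}.$$
Some fixed $U$ attains this bound.

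Finally, replacing every loss $f$ by $s^2f(\cdot/s)$ multiplies $w_\star$ by $s$ and changes the argument only by rescaling $R$. Choose $s$ so that $\|w_\star\|_\circ=1$. By (14), $s^2\ge1/7$, which proves the theorem. ∎

## E Proofs of the Corollaries

### E.1 Proof of Corollary 3.4

Condition (5) implies $M/C\le\sqrt{M\kappa/C}$. The upper bound therefore follows from Theorem 3.1.

For the lower bound, the random stream of Theorem 3.2 is a mixture of stationary oblivious streams with $\|w_\star\|_\circ=1$. Accuracy $\varepsilon$ on all of them requires
$$T\ge\frac{\kappa-1}{4BK^2}\log\frac1{2\varepsilon}.$$
Theorem 3.3 requires
$$T\ge N\log_8\frac1{112\,\varepsilon}\ge\frac N2\log_8\frac1\varepsilon .$$
Taking the larger of the two bounds proves the claim. ∎

### E.2 Proof of Corollary 3.5

The upper bound is Theorem 3.1.

For the lower bound, take either hard stream, normalized so that $\|w_\star\|_\circ=1$. Put $s_t=t\Delta$. In round $t\ge1$, replace each loss $f$ by $s_t^2f(\cdot/s_t)$. In round $0$, use $\frac\mu2\|x\|^2$. Then $w_\star^t=s_tw_\star$, so $w_\star^0=0$ and the drift is $\Delta$.

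This rescaling changes none of the subspaces in Appendices C and D. Both lower bounds therefore hold at time $T$, multiplied by $T^2\Delta^2$.

Taking $T=N$ in Theorem 3.3 gives a root mean square error of order $\Delta\sqrt{M\kappa/C}$. If $\kappa\ge BK^2$, taking $T=\lfloor\kappa/(BK^2)\rfloor$ in Theorem 3.2 gives an error of order $\Delta\kappa/(BK^2)$. If $\kappa<BK^2$, that term is dominated by the first. Together these give $\Omega(T^\star\Delta)$. ∎
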